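# Choosing the pattern of a factorized approximate inverse is NP-hard to approximate within $n^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

We study the choice of the sparsity pattern of a factorized approximate inverse. For every fixed $\delta\in(0,1)$, it is NP-hard to distinguish two kinds of symmetric positive definite matrices $A$ of order $n$, with at most seven non-zero entries per row and polynomially bounded condition number. For the first kind, some pattern with at most $n^\delta$ entries per column makes the least squares Gram–Schmidt preconditioner reach condition number $1+1/n$. For the second kind, every regular matrix $T$ with at most $n^{2-\delta}$ non-zero entries, triangular or not, leaves $\kappa(TAT^t)\ge\kappa(A)^{1-\delta}$. The same gap is proved for incomplete Cholesky factors in a prescribed ordering, for matrices with at most ten entries per row. These are asymptotic worst-case results.

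*Keywords:* Conjugate gradient method; Sparse approximate inverse; Sparsity pattern; Incomplete Cholesky factorization; Hardness of approximation

*AMS Subject Classifications:* 65F08; 65F50; 68Q17

## 1. Introduction

Consider a linear system whose matrix $A$ is symmetric positive definite (SPD) of order $n$. The standard convergence bound for the conjugate gradient algorithm depends on the ratio $\kappa(A)$ of the extreme eigenvalues [2]. One therefore runs the algorithm on $S=TAT^t$, where the regular matrix $T$ should be cheap to apply and should make $\kappa(S)$ small.

Incomplete Cholesky factorization [3] takes $T=L^{-1}$ with $L$ sparse and lower triangular. Factorized approximate inverses [4, 5] store $T$ itself. Straubhaar [1] constructs one from a *pattern* $P$, an upper triangular set of positions containing the diagonal. The column $z_k$ of a matrix $Z$ has $k$th entry 1, vanishes outside $P$, and minimizes
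$$m_k=\Big(\sum_{i<k}(Az_k)_i^2\Big)^{1/2}.\tag{1}$$
With $D=\operatorname{diag}(z_k^tAz_k)$, we call $T=D^{-1/2}Z^t$ the *least squares preconditioner on* $P$.

**THEOREM 1.1** [1, Corollary 5.2] *If $m_k\le\varepsilon$ for all $k$ and $\theta=(n-1)\varepsilon/\lambda_{\min}(A)<1$, then $\kappa(S)\le(1+\theta)/(1-\theta)$.*

Everything thus depends on $P$. Straubhaar singles out its choice as the difficult question, and grows it greedily, following Grote and Huckle [6]. One would like a guarantee of the following kind: whenever a very sparse pattern gives an excellent preconditioner, the algorithm finds a moderately sparse pattern that gives a useful one.

We prove that, unless P = NP, no polynomial-time algorithm has such a guarantee for general sparse SPD matrices. Suppose it is promised that a pattern with $n^\delta$ entries per column gives $\kappa(S)\le1+1/n$. It is still NP-hard to find any $T$ with $n^{2-\delta}$ entries and $\kappa(S)<\kappa(A)^{1-\delta}$. The exponents 2 and 1 are optimal, because the exact triangular factor has at most $n^2$ entries and $T=I$ gives $\kappa(S)=\kappa(A)$.

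The closest earlier work concerns one sparse vector. Sparse least squares is NP-hard [7]. Approximating the sparsity within $2^{\log^{1-\varepsilon}n}$ is hard under quasi-polynomial reductions [8, 9]. Foster, Karloff and Thaler [10] extend this to large residuals by a randomized reduction, and obtain a fixed power of $n$ from a form of the projection games conjecture. Sparse vectors in real subspaces are treated in [11], and the dependence on the condition number, under a small-set expansion hypothesis, in [12]. For codes and lattices, polynomial factors were obtained in 2026 in a report by OpenAI; see [13, 14] for that development.

We claim no priority for the hardness of one sparse vector. Such hardness does not settle the question about $P$, for three reasons. A hard column contributes at most $n$ entries, so about $n^{1-\delta}$ independent hard columns must share the same coordinates. In the favourable case, *all* columns must be sparse and nearly $A$-orthogonal. Finally, to keep $\kappa(A)$ polynomial, the lower bound must survive perturbations of inverse polynomial size.

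Section 2 gives two hashing lemmas. Section 3 encodes a Boolean formula in a linear system with the required stability. Section 4 connects many copies of this system to form $A$. The main theorem is proved in section 5 and its variants in section 6. The only substantial result used without proof is the PCP theorem.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_A^2=x^tAx$, and $\mathbb E$ is a uniform average. A vector is *$K$-sparse* if it has at most $K$ non-zero entries.

## 2. Hashing sparse vectors

Let $q$ be a prime and $R_d$ the space of polynomials in $X$ of degree less than $d$ over $\mathbb F_q$. Let $K,h,d,s$ be positive integers with
$$h\le q,\qquad d\le q,\qquad Kshd<h^s,\tag{2}$$
and put $\lambda_p=(X-p)^s$ for $p\in\mathbb F_q$. The first lemma adapts the argument of Kalev and Ta-Shma [15] for multiplicity codes.

**LEMMA 2.1** *Every non-empty set $\mathcal S\subset R_d$ with at most $K$ elements contains an $a$ such that, for all but at most $shd$ values of $p$, no other element of $\mathcal S$ is congruent to $a$ modulo $\lambda_p$.*

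*Proof* For $Q\in\mathbb F_q[Y_0,\dots,Y_{s-1}]$ with individual degrees less than $h$, write $Q(a)=Q(a,a',\dots,a^{(s-1)})$. This polynomial in $X$ has degree less than $shd$. By (2), some non-zero $Q$ vanishes on all of $\mathcal S$. Choose one of least total degree, and let $Y_j$ be the last variable occurring in it. The derivative $\partial_jQ$ is non-zero, so $(\partial_jQ)(a)\neq0$ for some $a\in\mathcal S$.

Let $p$ not be a root of $(\partial_jQ)(a)$. Suppose that $c\in\mathcal S\setminus\{a\}$ and that $c-a$ has a zero of order $e\ge s$ at $p$. Since $e<q$, the derivative $(c-a)^{(i)}$ has order exactly $e-i$ for $i<s$. In the Taylor expansion of $Q(c)-Q(a)$, the term $(\partial_jQ)(a)(c-a)^{(j)}$ has order $e-j\ge1$, and every other term has larger order. Hence $Q(c)\ne Q(a)$, a contradiction. ■

For a finite set $U$, a vector $\mu\in\mathbb R^U$ and a map $\varphi$ on $U$, define
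$$(\varphi\mu)(y)=\sum_{\varphi(a)=y}\mu(a).$$
Let $\psi(x)$ be $|x|^{1/2}$ or $\min(|x|,\beta)$, where $\beta>0$, and put $\psi(\mu)=\sum_a\psi(\mu(a))$. We shall constantly use
$$\psi(\mu+\mu')\le\psi(\mu)+\psi(\mu'),\qquad\psi(\varphi\mu)\le\psi(\mu).$$
The next lemma follows the treatment of the 1-norm in [16].

**LEMMA 2.2** *Let $z_p$, for $p\in\mathcal D\subset\mathbb F_q$, be maps on a set $U\subset R_d^{\,l}$. Assume that, whenever $a\ne c$ and $z_p(a)=z_p(c)$, the first components in which $a$ and $c$ differ are congruent modulo $\lambda_p$. Then every $K$-sparse $\mu\in\mathbb R^U$ satisfies*
$$\mathbb E_p\,\psi(z_p\mu)\ge\big(1-2lshd/|\mathcal D|\big)\,\psi(\mu).$$

*Proof* Put $\theta=lshd/|\mathcal D|$, and let $\mathcal S\subset U$ be non-empty with at most $K$ elements. Apply Lemma 2.1 to its first components, then to the second components of the tuples with the chosen first component, and so on. This gives a tuple that collides with another element of $\mathcal S$ for at most a fraction $\theta$ of the $p$. Removing it and using induction gives $\mathbb E_p|z_p(\mathcal S)|\ge(1-\theta)|\mathcal S|$.

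Order the support of $\mu$ by decreasing $|\mu(a)|$. Call an element *repeated* if an earlier one has the same image under $z_p$. On average, at most $\theta i$ of the first $i$ elements are repeated. By summation by parts, the repeated elements contribute on average at most $\theta\psi(\mu)$ to $\psi(\mu)$. By the triangle inequality, $\psi(z_p\mu)$ is at least $\psi(\mu)$ minus twice their contribution. ■

Two kinds of maps satisfy the hypothesis. The first reduces every component modulo $\lambda_p$. The second cuts the tuple into consecutive groups and replaces each group $(a_0,a_1,\dots)$ by $\sum_ia_i\lambda_p^i$.

## 3. A linear system with a hidden sparse solution

Write $N(\mu)=\sum_a|\mu(a)|^{1/2}$. Our systems are homogeneous, with coefficients in $\{0,\pm1\}$. Their unknowns are grouped into vectors called *tables*. A *unit table* has one entry 1 and all others 0.

For any real values of the unknowns, $\rho$ denotes $N$ of the residual of the whole system. Thus each vector equation holds up to an error whose $N$ is at most $\rho$.

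### 3.1 *Consistent tables*

Let $\mathcal V$ and $\Sigma$ be finite sets. A *family of tables* has one table $\mu_\tau$, indexed by $\Sigma^i$, for each tuple $\tau\in\mathcal V^i$ with $1\le i\le4$. Whenever $\pi$ is a map that selects components, possibly with repetitions, we impose
$$\mu_{\pi(\tau)}=\pi\mu_\tau .$$
Some indices $y$ of a quadruple $\tau$ may also be *forbidden*, which adds the equations $\mu_\tau(y)=0$. Marginal equations of this kind go back to [8]. For $\tau=(u,v_1,v_2,v_3)$, put
$$e(\tau)=28\big(N(\mu_\tau)-N(\mu_u)\big)+51\rho\ \ge0 .$$

**LEMMA 3.1** *For each $u\in\mathcal V$ there are maps $\varphi_v:\Sigma\to\Sigma$, $v\in\mathcal V$, with $\varphi_u=\mathrm{id}$ and the following property. For every $\tau=(u,v_1,v_2,v_3)$, the map $\varphi_\tau=(\mathrm{id},\varphi_{v_1},\varphi_{v_2},\varphi_{v_3})$ satisfies*
$$N(\mu_\tau-\varphi_\tau\mu_u)\le e(\tau),\qquad\sum_{y:\ \varphi_\tau(y)\text{ forbidden}}|\mu_u(y)|^{1/2}\le e(\tau).$$

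*Proof* Let $\sigma$ be a tuple starting with $u$. Let $x_1,x_2,\dots$ be the entries of $\mu_\sigma$ whose index starts with a given $y$, with $|x_1|$ largest. Put $a=|x_1|^{1/2}$ and $b=\sum_{i\ge2}|x_i|^{1/2}$. Then
$$\Big|\sum_ix_i\Big|^{1/2}\le(a^2+ab)^{1/2}\le a+b/2 .$$
Adding these entries therefore lowers $N$ by at least $b/2$. Moving their sum to the position of $x_1$ changes the table by at most $2b$ in $N$. Call that position $\Phi(y)$. Summing over $y$, and comparing the first marginal of $\mu_\sigma$ with $\mu_u$, gives
$$N(\mu_\sigma-\Phi\mu_u)\le4\big(N(\mu_\sigma)-N(\mu_u)\big)+5\rho.\tag{3}$$

For $v\ne u$, define $\varphi_v$ by $\Phi=(\mathrm{id},\varphi_v)$ with $\sigma=(u,v)$. Put $\Delta=N(\mu_\tau)-N(\mu_u)\ge-\rho$. Since $N(\mu_{(u,v_i)})\le N(\mu_\tau)+\rho$, we have
$$N\big(\mu_{(u,v_i)}-(\mathrm{id},\varphi_{v_i})\mu_u\big)\le4\Delta+9\rho .$$
This also holds for $v_i=u$, where the left side is at most $\rho$.

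Now apply (3) to $\tau$, with $\Phi=(\mathrm{id},\Phi_1,\Phi_2,\Phi_3)$, and project to $(u,v_i)$. We obtain
$$2\sum_{y:\ \Phi_i(y)\ne\varphi_{v_i}(y)}|\mu_u(y)|^{1/2}\le8\Delta+15\rho .$$
Replacing the three maps $\Phi_i$ by $\varphi_{v_i}$ gives $N(\mu_\tau-\varphi_\tau\mu_u)\le28\Delta+50\rho$. The forbidden entries of $\mu_\tau$ have total $N$ at most $\rho$, which gives the second inequality. ■

### 3.2 *Probes*

Let $g$ be a polynomial in $M$ variables, with individual degrees less than $b$ and coefficients in $\mathbb F_q[X]$. For $\mathcal D\subset\mathbb F_q$, a *probe* is an element $v$ of
$$\mathcal V=\big(\{0,\dots,b-1\}\sqcup\mathcal D\big)^M .$$
Its value $g[v]\in\mathbb F_q[X]$ is obtained by treating each variable in turn. If $v_j=i\in\{0,\dots,b-1\}$, take the coefficient of the $i$th power of variable $j$. If $v_j=p\in\mathcal D$, substitute $\lambda_p$ for it. These operations commute. Writing $v^{j\to p}$ for $v$ with its $j$th entry replaced by $p$, we have
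$$g[v^{j\to p}]=\sum_{i<b}\lambda_p^i\,g[v^{j\to i}].\tag{4}$$
For a quadruple $\tau$, the notation $\tau^{j\to p}$ makes this replacement in all four probes.

**LEMMA 3.2** *Let $F\ge0$ be a function on $\mathcal V^4$, and let $\varepsilon\ge0$ and $0\le M\theta\le1/2$. If $(1-\theta)F(\tau)\le\mathbb E_pF(\tau^{j\to p})+\varepsilon$ for all $\tau$ and $j$, then*
$$F(\tau)\le(1+2M\theta)\,\mathbb E_{u\in\mathcal D^M}F(u,u,u,u)+2M\varepsilon\qquad\text{for all }\tau.$$

*Proof* Apply the hypothesis for $j=1,\dots,M$ in turn. The four probes then coincide and are uniform in $\mathcal D^M$. Finally, $(1-\theta)^{-M}\le1+2M\theta\le2$. ■

### 3.3 *Linear maps with long inputs*

Fix a positive integer $C$, and let $\nu$ be large in terms of $C$. For the rest of section 3, put
$$K=\nu^C,\qquad\ell=\lceil\log_2\nu\rceil,\qquad h=\ell,\qquad d=2\ell^3 .$$
Take a prime $q\in[\ell^{33},2\ell^{33}]$ and the least $s$ with $\ell^s>2K\ell^5$. Then $s\le\ell$, $shd\le2\ell^5$, and (2) holds. Moreover, $q^s\le(2K\ell^6)^{34}$ is polynomial in $\nu$.

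We shall need vectors indexed by $\mathbb F_q^k$ with $k=4\ell^4$, which are too long to write down. The next lemma simulates them with tables of polynomial size. This follows the idea of proof composition [17].

**LEMMA 3.3** *Let $z_1,\dots,z_J:\mathbb F_q^k\to R_s^4$ be linear, with $k\le4\ell^4$ and $J\le2\ell^{16}$. Let $\zeta_1,\dots,\zeta_J$ be tables indexed by $R_s^4$. In polynomial time one can add equations and at most $\nu^{1/2}$ tables with the following properties.*

(i) *For every $a\in\mathbb F_q^k$, taking each $\zeta_j$ to be the unit table at $z_j(a)$ extends to a solution of the new equations by unit tables.*

(ii) *If the new tables are $K$-sparse, there is a $K$-sparse vector $\xi$ indexed by $\mathbb F_q^k$ such that*
$$N(\zeta_j-z_j\xi)\le\ell^{-2}N(\xi)+\ell^{26}\rho\qquad\text{for all }j.$$

*Proof* *Construction.* Identify $R_s^4$ with $R_{4s}$. Consider the inputs $a_i$, viewed as constant polynomials, and all partial sums $z_j(a_1,\dots,a_i,0,\dots,0)$ with $0\le i\le k$. There are at most $\ell^{21}$ such quantities.

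Put $M=\lceil\sqrt\ell\,\rceil$, so that $\binom M{44}\ge\ell^{21}$. Use these quantities, padded with zeros, as the coefficients of a multilinear form $g_a$ of degree 44 in $M$ variables. Take probes with $b=2$ and $|\mathcal D|=\ell^{33}$. Each $g_a[v]$ is linear in $a$ and has degree less than $48s$.

Introduce a family of tables on these probes, with $\Sigma=R_{50s}$. For each quadruple $\tau$, forbid the indices outside the image of the linear map $a\mapsto(g_a[\tau_i])_{i\le4}$. Let $v_j$ be the probe that extracts the coefficient $z_j(a)$. Require $\zeta_j$ to be the image of $\mu_{v_j}$ under reduction modulo $X^{4s}$.

For each quadruple $\tau$ and each $j\le M$, add a table $\chi_{\tau,j}$ indexed by four pairs $(y_i,y_i')\in R_{49s}^2$. Require $\mu_\tau$ to be its image under the map that replaces pair $i$ by $y_i$, $y_i'$ or $y_i+\lambda_py_i'$, according as the $j$th entry of $\tau_i$ is $0$, $1$ or $p\in\mathcal D$. In the same way, require every $\mu_{\tau^{j\to p}}$ to be an image of $\chi_{\tau,j}$.

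There are $\exp(O(\sqrt\ell\log\ell))\le\nu^{1/2}$ tables, each with $q^{O(s)}$ entries. By (4), the values of $g_a$ give (i).

*Choice of $u$.* Lemma 2.2, applied to $\chi_{\tau,j}$, gives the hypothesis of Lemma 3.2 for $F(\tau)=N(\mu_\tau)$, with $\theta=32\ell^{-28}$ and $\varepsilon=2\rho$. Hence
$$N(\mu_\tau)\le(1+64\ell^{-27})\,\mathbb E_uN(\mu_u)+6\ell\rho\qquad\text{for all }\tau.\tag{5}$$

For $u\in\mathcal D^M$, list the probes $(u_1,\dots,u_j,i_{j+1},\dots,i_M)$, for $j=0,\dots,M$, in which the $i$'s are binary with at most 45 ones. Begin with the probes that extract the inputs, followed by those that extract the partial sums in increasing order. The list ends with $u$. Its length does not depend on $u$ and is at most $(M+1)^{46}\le\ell^{24}$.

Each listed value $g_a[v]$ is an input, is identically zero, or is a fixed function of two earlier values $g_a[v']$ and $g_a[v'']$. For $j\ge1$ this follows from (4), except for probes with 45 ones, whose values are zero. Associate with $v$ the quadruple $(u,v,v',v'')$, taking $v'=v''=v$ in the first two cases.

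Let $\Gamma$ be the sum of $e(\tau)$ over these quadruples. Averaging over $u$ and using (5), we find a $u$ with
$$\Gamma\le O(\ell^{-3})N(\mu_u)+O(\ell^{25})\rho.\tag{6}$$

*Decoding.* Take the maps of Lemma 3.1 for this $u$. Call $y\in\Sigma$ *good* if $\varphi_\tau(y)$ is not forbidden for any of the associated quadruples. For good $y$, the values $\varphi_v(y)$ at the input probes form a vector $a(y)\in\mathbb F_q^k$. Induction along the list gives $\varphi_v(y)=g_{a(y)}[v]$ for every listed $v$. In particular, $y=g_{a(y)}[u]$, so $y\mapsto a(y)$ is injective.

Put $\xi(a(y))=\mu_u(y)$ for good $y$, and $\xi=0$ elsewhere. The other $y$ contribute at most $\Gamma$ to $N(\mu_u)$. Hence $N(\xi)\ge N(\mu_u)-\Gamma$, and (6) remains true with $N(\xi)$ in place of $N(\mu_u)$. Projecting the first inequality of Lemma 3.1 to $v_j$ gives $N(\zeta_j-z_j\xi)\le2\Gamma+2\rho$. This proves (ii) for large $\ell$. ■

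### 3.4 *Encoding a formula*

We use the PCP theorem [17, 18] in the following form. There is a constant $\gamma>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses. We call the latter *far from satisfiable*.

**PROPOSITION 3.4** *Fix $C$. From a formula with at most $\nu$ variables and clauses, with $\nu$ large, one can compute in polynomial time a matrix $H$ with entries in $\{0,\pm1\}$ such that:*

(i) *the system $Hw=0$ has a solution with entries in $\{0,1\}$ and $w_1=1$;*

(ii) *if the formula is satisfiable, there is such a solution with at most $\nu^{37}$ ones;*

(iii) *if it is far from satisfiable, every $\nu^C$-sparse real $w$ satisfies $|w_1|^{1/2}\le\nu N(Hw)$.*

*Proof* *Construction.* Let $M\le\ell$ be least with $\ell^M\ge\nu$. Regard an assignment as the list of 0–1 coefficients of a polynomial $g$ in $M$ variables, with individual degrees less than $\ell$. Take probes with $b=\ell$ and $|\mathcal D|=\ell^8$. There are at most $(\ell\nu)^9$ of them, and every $g[v]$ has degree less than $\ell^3$.

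For each $p'\in\mathcal D$, introduce a family of tables $\mu^{p'}_\tau$ with $\Sigma=R_s$. Its intended values are the unit tables at $(g[\tau_i]\bmod\lambda_{p'})_i$. For each clause, let $v_1,v_2,v_3$ be the probes that extract its variables. In every table $\mu^{p'}_{(u,v_1,v_2,v_3)}$, forbid $(y,y_1,y_2,y_3)$ if the truth values "$y_i=1$" violate the clause.

For each quadruple $\tau$ and each $j$, let $a$ consist of four groups of $\ell$ polynomials in $R_{\ell^3}$. Group $i$ is intended to be $g[\tau_i^{j\to0}],\dots,g[\tau_i^{j\to\ell-1}]$. By (4), the intended positions in the tables
$$\mu^{p'}_\tau,\qquad\mu^{p'}_{\tau^{j\to p}}\qquad(p,p'\in\mathcal D)$$
are linear functions of $a$. Apply Lemma 3.3 to these functions and tables.

Finally, add unknowns $w_1,\alpha_0,\dots,\alpha_K$ and the equations
$$\alpha_{i-1}=\alpha_i\quad(1\le i\le K),\qquad w_1=\alpha_0+\sum_y\mu_u^{p'}(y)\quad(\text{all }u,p').\tag{7}$$

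*Parts (i) and (ii).* For (i), take all tables zero and all $\alpha_i=1$. For (ii), take all $\alpha_i=0$ and the unit tables of a satisfying assignment. There are $\ell^{O(1)}\nu^{36.5}<\nu^{37}$ tables.

*Part (iii).* Put $F(\tau)=\mathbb E_{p'}N(\mu^{p'}_\tau)$, and let $\xi$ be given by Lemma 3.3 for $(\tau,j)$. The map belonging to $\mu^{p'}_{\tau^{j\to p}}$ first evaluates the four groups at $\lambda_p$ and then reduces modulo $\lambda_{p'}$. By Lemma 2.2, these steps lose on average at most fractions $16\ell^{-2}$ and $16\ell^{-3}$ of $N$. Therefore
$$F(\tau)\le(1+\ell^{-2})N(\xi)+\ell^{26}\rho,\qquad\mathbb E_pF(\tau^{j\to p})\ge(1-18\ell^{-2})N(\xi)-\ell^{26}\rho .$$
Lemma 3.2 applies with $\theta=19\ell^{-2}$ and gives
$$F(\tau)\le(1+38/\ell)\,\mathbb E_{u,p'}N(\mu_u^{p'})+O(\ell^{27})\rho .$$

By averaging, there are $u\in\mathcal D^M$ and $p'$ such that, in the family $\mu^{p'}$, the mean of $e(u,v_1,v_2,v_3)$ over the clauses is at most
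$$O(1/\ell)N(\mu_u^{p'})+O(\ell^{27})\rho .$$
Each $y\in\Sigma$ defines an assignment through the truth values "$\varphi_v(y)=1$". It violates at least a fraction $\gamma$ of the clauses. By Lemma 3.1, the same mean is therefore at least $\gamma N(\mu_u^{p'})$. Hence $N(\mu_u^{p'})=O(\ell^{27})\rho$.

One of the $K+1$ unknowns $\alpha_i$ is zero, so $|\alpha_0|^{1/2}\le\rho$. Now (7) gives $|w_1|^{1/2}\le N(\mu_u^{p'})+2\rho\le\nu\rho$. ■

## 4. Construction of the matrix

Fix $\delta\in(0,1)$ and put $c=\lceil4/\delta\rceil$. The letters $q,s,d,h$ now receive new values. Take a prime $q\in[\nu^{37},2\nu^{37}]$ and apply Proposition 3.4 with $C=38c$. The solution in (ii) is then $q$-sparse, while (iii) holds for all $q^c$-sparse vectors. The matrix $H$ has at most $q^a$ rows and columns, for an integer $a\ge1$ depending only on $\delta$. Put
$$r=2a+3,\qquad s=cr,\qquad d=s+1+a .$$
These are constants, and $\delta s\ge4r$.

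### 4.1 *Layers of cells*

Take layers $0,\dots,r$. Each consists of $q^{s+1}$ *cells*, indexed by $(p,y)\in\mathbb F_q\times R_s$. Every cell has its own vector $w$ and equations $Hw=0$.

Label the unknowns of each layer by distinct elements of $R_d$. In every layer after layer 0, the cell $(p,y)$ also has the *link equation*
$$w_1=\omega^{-1}\sum\big(\text{unknowns of the preceding layer with label}\equiv y\bmod\lambda_p\big).\tag{8}$$
Let $\mathcal I$ be the set of the $q^{s+1}$ unknowns $w_1$ of layer 0.

We now make the system sparse. Give each unknown $x$ a copy $x^i$ for each of its occurrences, with equations $x=x^1$, $x^1=x^2$, and so on. Replace each equation $\sum_lc_lx_l=0$ by
$$\sigma_1=c_1x_1',\qquad\sigma_l=\sigma_{l-1}+c_lx_l',\qquad\sigma_{\rm last}=0,$$
where $x_l'$ is the appropriate copy. Copies and their equations belong to the cell of $x$. Partial sums and their equations belong to the cell of the equation they replace. A cell now has at most $q^{2a+1}$ unknowns and at most $q^{2a+1}$ equations.

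Let $B$ be the resulting matrix and $n$ its number of columns. It has at most $2n$ rows, and
$$q^{s+1}\le n\le q^{s+2a+3}.$$
The number $n$ does not depend on $\omega$, and we set $\omega=n^5$. Every row and column of $B$ has at most three non-zero entries, of modulus at most 1. Hence $\|B\|\le3$. Since $n^\delta\ge q^{4r}$, we also have
$$q^{2r+4a+3}\le n^\delta,\qquad n^{1-\delta}\le q^s,\qquad(3n)^{2-\delta}\le q^{2s-2}.\tag{9}$$

Order the unknowns cell by cell, with layer $r$ first and layer 0 last. Write $B=B_0+B_1$, where $B_0$ contains the entries whose row and column belong to the same cell.

### 4.2 *Two properties of the layers*

The first property is that the cells can be decoupled by a change of variables close to the identity.

**LEMMA 4.1** *There is a matrix $V$ with $BV=B_0$ and $\|V-I\|\le\eta:=2n^{-3}$, such that $V-I$ maps each layer into layers of larger number. If the formula is satisfiable, $V$ can be chosen so that the columns belonging to any one cell have together at most $q^{2r+4a+2}$ non-zero entries.*

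*Proof* Let $w^*$ be a solution from Proposition 3.4(i), or from (ii) in the satisfiable case. Given $x$, define $Wx$ to be zero in layer 0. In any other cell, evaluate the right side of (8) using the entries of $x$ at the incoming copies. Fill the cell with that multiple of $w^*$, together with the resulting copies and partial sums.

All equations of the cell then hold, which means that $B_0W=-B_1$. The entries of $W$ have modulus at most $n/\omega$, so $\|W\|\le n^{-3}$. Take
$$V=(I-W)^{-1}=I+W+\dots+W^r .$$
Then $BV=B_0(I-W)V=B_0$ and $\|V-I\|\le\eta$.

One coordinate feeds at most one cell of the next layer. In the satisfiable case, a cell filled with a multiple of $w^*$ feeds at most $q^2$ cells, since each of its at most $q$ non-zero original unknowns occurs in $q$ links of the next layer. A column of $V$ therefore meets at most $q^{2r}$ cells. Multiplying twice by the size of a cell gives the bound. ■

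The second property is that, for a formula far from satisfiable, a non-zero value on $\mathcal I$ spreads through the layers.

**LEMMA 4.2** *Put $\Lambda=n^{11r+3}$. If the formula is far from satisfiable, every $q^{s-2}$-sparse vector $x$ satisfies $\|x_{\mathcal I}\|\le\Lambda\|Bx\|$.*

*Proof* Normalize $\|x_{\mathcal I}\|_\infty=1$. The original equations, before copies were introduced, hold up to errors of modulus at most $\varepsilon=2n^2\|Bx\|_\infty$. Suppose that $\varepsilon\le n^{-11r}$. We show by induction that layer $j$ has at least $q^{cj}$ cells with $|w_1|\ge n^{-11j}$. This is true for $j=0$.

Let $j<r$ and $\beta=n^{-11j-4}>\varepsilon$. Suppose that the vector $w$ of a cell has fewer than $q^c$ entries of modulus at least $\beta$. Setting the others to zero and applying Proposition 3.4(iii) gives
$$|w_1|\le\beta+\nu^2q^{2a}(\varepsilon+q^a\beta)<n^4\beta=n^{-11j}.$$
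By the induction hypothesis, layer $j$ thus has at least $m=q^{c(j+1)}$ original unknowns of modulus at least $\beta$.

Apply Lemma 2.2 to the vector of original unknowns of this layer, with reduction modulo $\lambda_p$ and
$$\psi(x)=\min(|x|,\beta),\qquad\mathcal D=\mathbb F_q,\qquad K=q^{s-2},\qquad h=\lfloor q/(4sd)\rfloor .$$
Condition (2) holds for large $q$. The sums in (8), over all cells of layer $j+1$, have total $\psi$ at least $qm\beta/2$. Those of modulus below $\beta/n$ contribute at most $\beta$. Hence at least $qm/2-1\ge m$ sums have modulus at least $\beta/n$. In their cells,
$$|w_1|\ge\beta/(n\omega)-\varepsilon\ge n^{-11(j+1)} .$$
This completes the induction.

Layer $r$ now has at least $q^s$ non-zero entries, a contradiction. Therefore $\varepsilon>n^{-11r}$. Since $\|x_{\mathcal I}\|\le\sqrt n$, the lemma follows. ■

Let $\Omega$ be the least power of $n$ with $\Omega^\delta\ge n^5\Lambda$, and define
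$$A=I+\Omega^2B^tB.\tag{10}$$
This matrix is computable in polynomial time. It has integer entries, because $\omega$ divides $\Omega$, and at most seven non-zero entries per row. Since $B_0$, and hence $B$, has a non-trivial kernel,
$$\lambda_{\min}(A)=1,\qquad\Omega^2\le\kappa(A)\le10\,\Omega^2 .$$

## 5. Theoretical results

**THEOREM 5.1** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Consider SPD integer matrices $A$ of order $n$, with at most seven non-zero entries per row, entries of modulus at most $n^{C_\delta}$, and $n\le\kappa(A)\le n^{C_\delta}$. It is NP-hard to distinguish the following cases.*

(a) *There is a pattern $P$ with at most $n^\delta$ positions per column whose least squares preconditioner satisfies $\kappa(TAT^t)\le1+1/n$.*

(b) *For every real matrix $T\ne0$ with $n$ columns and at most $n^{2-\delta}$ non-zero entries, at least $n^{1-\delta}$ eigenvalues of $T^tTA$ are at most $\lambda_{\max}(T^tTA)/\kappa(A)^{1-\delta}$. In particular, if $T$ is square and regular, then $\kappa(TAT^t)\ge\kappa(A)^{1-\delta}$.*

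*Proof* We use the matrix (10).

*Suppose that the formula is satisfiable.* The matrix $A_0=I+\Omega^2B_0^tB_0$ is block diagonal, with one block per cell. Fix $k$, and let $g$ be the $k$th conjugate Gram–Schmidt vector of $A_0$. Thus $g$ minimizes $g^tA_0g$ subject to $g_k=1$ and $g_i=0$ for $i>k$. It is supported in the cell of $k$, and $(A_0g)_i=0$ for $i<k$.

Put $z=Vg$. The difference $z-g$ lies in layers of larger number, hence at indices below $k$. Let column $k$ of $P$ be the support of $z$. By Lemma 4.1 and (9), it has at most $n^\delta$ positions. We have
$$Az=(z-g)+A_0g+\Omega^2B_1^tB_0g .$$
The last term lies in the preceding layer, hence at indices above $k$. The first $k-1$ entries of $Az$ are therefore those of $z-g$. Consequently the minimum in (1) satisfies $m_k\le\eta\|g\|$.

Let $x$ be any vector with $x_k=1$ and $x_i=0$ for $i>k$. It vanishes on the layer preceding that of $k$. Keeping in $x^tAx$ only the unknowns and equations of the cell of $k$, we find
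$$x^tAx\ge g^tA_0g\ge\|g\|^2.\tag{11}$$
In particular, the least squares column satisfies $m_k\le\eta\|z_k\|_A$. As in the proof of Theorem 1.1 in [1], for $i<k$,
$$|z_i^tAz_k|\le\|z_i\|\,m_k\le\eta\,\|z_i\|_A\|z_k\|_A .$$
Thus $S=TAT^t$ has unit diagonal and off-diagonal entries of modulus at most $\eta$. Its eigenvalues lie within $2n^{-2}$ of 1, which gives (a).

*Suppose that the formula is far from satisfiable.* Let $T\neq0$ have at most $q^{2s-2}$ non-zero entries. By (9), this includes all the matrices in (b). Scale $T$ so that $\lambda_{\max}(T^tTA)=1$. Its rows $t_i$, written as columns, satisfy
$$\Omega^2\sum_i\|Bt_i\|^2\le\operatorname{Tr}(T^tTA)\le n .$$
At most $q^s$ rows are not $q^{s-2}$-sparse. Let $\mathcal U$ be the space of vectors supported on $\mathcal I$ and orthogonal to those rows. Then
$$\dim\mathcal U\ge q^{s+1}-q^s\ge n^{1-\delta}.$$
For a unit vector $v\in\mathcal U$, Lemma 4.2 applied to the other rows gives
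$$\|Tv\|^2\le\Lambda^2\sum_i\|Bt_i\|^2\le n\Lambda^2/\Omega^2.\tag{12}$$

We next bound $v^tA^{-1}v$ from below. Let $w^*$ be the solution in Proposition 3.4(i). Form $x_0$ by filling the $i$th cell of layer 0 with $v_iw^*$ and its copies and partial sums, and the other layers with zeros. Then $B_0x_0=0$ and $\|x_0\|^2\le n^3$. The vector $x=Vx_0$ satisfies $Bx=0$, $v^tx=1$ and $\|x\|\le n^2$. By the Cauchy–Schwarz inequality,
$$v^tA^{-1}v\ge\frac{(v^tx)^2}{x^tAx}\ge n^{-4}.\tag{13}$$

On $\mathcal U$ we therefore have
$$\frac{v^tT^tTv}{v^tA^{-1}v}\le\frac{n^5\Lambda^2}{\Omega^2}\le\frac1{n^5\,\Omega^{2-2\delta}}\le\frac{10}{n^5\,\kappa(A)^{1-\delta}}.\tag{14}$$
The eigenvalues of the pencil $(T^tT,A^{-1})$ are those of $T^tTA$. The Courant–Fischer theorem now gives (b). ■

**COROLLARY 5.2** *Fix $\varepsilon,\delta\in(0,1)$. Unless P = NP, neither of the following can be done in polynomial time, even for SPD matrices with at most seven non-zero entries per row and polynomially bounded condition number.*

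(i) *Approximate within $n^{1-\varepsilon}$ the least number of non-zero entries of a regular $T$ with $\kappa(TAT^t)\le2$. This remains true if $T$ must be triangular, or must be the least squares preconditioner on some pattern.*

(ii) *Given $A$ satisfying* (a), *find a regular rational $T$ with at most $n^{2-\delta}$ non-zero entries and $\kappa(TAT^t)<\kappa(A)^{1-\delta}$.*

*Proof* For (i), use the theorem with $\delta=\varepsilon/2$. The minimum is at most $n^{1+\delta}$ in case (a) and exceeds $n^{2-\delta}$ in case (b).

For (ii), run the algorithm on (10) for its polynomial time bound and test the output. Condition numbers of rational SPD matrices can be estimated within a factor of 2 in polynomial time. By (14), this accuracy separates the two cases. ■

*Remark 1* In case (a), the pattern constructed above also works for the preconditioner of Kolotilina and Yeremin [4], whose columns minimize $\|z_k\|_A$. Let $z_k^*$ be the exact conjugate Gram–Schmidt vector. By (11),
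$$\|z\|_A^2=g^tA_0g+\|z-g\|^2\le(1+\eta^2)\|z_k^*\|_A^2 .$$
Hence $\|z_k-z_k^*\|_A\le\eta\|z_k\|_A$. Since $z_i^tAz_k^*=0$ for $i<k$, the off-diagonal entries of $S$ again have modulus at most $\eta$.

*Remark 2* In case (b), $T$ may be rectangular. The bound therefore covers every sum $\sum_iT_i^tT_i$ whose factors have at most $n^{2-\delta}$ entries in total. Within this budget, it covers factorized inverses after any reordering or diagonal scaling, the block treatment of [1], and additive corrections by dense coarse vectors.

## 6. Variants

### 6.1 *Incomplete Cholesky factors*

The gap transfers to direct factors through a sparse matrix that has a multiple of $A^{-1}$ as a Schur complement. In the next statement, the ordering is prescribed and the values of $L$ are arbitrary.

**THEOREM 6.1** *Fix $\delta\in(0,1)$. Consider SPD integer matrices $\hat A$ of order $\hat n$, with at most ten non-zero entries per row, polynomially bounded entries, and $\hat n\le\kappa(\hat A)\le\hat n^{O_\delta(1)}$. It is NP-hard to distinguish the following cases.*

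(a) *Some regular lower triangular $L$ with at most $\hat n^\delta$ non-zero entries per column satisfies $\kappa(L^{-1}\hat AL^{-t})\le1+1/\hat n$.*

(b) *Every regular lower triangular $L$ with at most $\hat n^{2-\delta}$ non-zero entries satisfies $\kappa(L^{-1}\hat AL^{-t})\ge\kappa(\hat A)^{1-\delta}$.*

*Proof* Let $\hat A$ be the matrix of the quadratic form
$$\|f\|^2+\Omega^2\|x-B^tf\|^2 .$$
Put the entries of $f$ first, followed by those of $x$ in the reverse of their previous order. Then $n\le\hat n\le3n$, and each row has at most ten non-zero entries. Since $\|B\|\le3$, the eigenvalues lie in $[1/11,\,11\Omega^2]$. Taking $f=0$, and then $x=B^tf$, shows that $\kappa(\hat A)\ge\Omega^2$.

Suppose that the formula is satisfiable. Since $V^t(x-B^tf)=V^tx-B_0^tf$, the form
$$\|f\|^2+\Omega^2\|V^tx-B_0^tf\|^2$$
lies between $(1-\eta)^2$ and $(1+\eta)^2$ times that of $\hat A$. In the variables $(f,V^tx)$ it splits over the cells. Its matrix in these variables is therefore $R^tR$, where $R$ is upper triangular and each row involves only one cell.

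In the reversed order, $V^t$ is upper triangular. Put $L^t=R\operatorname{diag}(I,V^t)$. Each column of $L$ has at most $q^{2a+1}+q^{2r+4a+2}\le n^\delta$ non-zero entries, and
$$\kappa(L^{-1}\hat AL^{-t})\le\Big(\frac{1+\eta}{1-\eta}\Big)^2\le1+1/\hat n .$$

Suppose that the formula is far from satisfiable, and let $L$ be as in (b). Put $\kappa=\kappa(L^{-1}\hat AL^{-t})$, and scale $L$ so that $\hat A/\kappa\preceq LL^t\preceq\hat A$. Minimizing over $f$ preserves these inequalities. It turns $\hat A$ into $\Omega^2A^{-1}$, and $LL^t$ into $L_{22}L_{22}^t$, where $L_{22}$ is the trailing diagonal block of $L$.

By (9), the matrix $T=L_{22}^t$ has at most $q^{2s-2}$ non-zero entries. Hence (14) gives
$$\kappa\ge\kappa(TAT^t)\ge n^5\Omega^{2-2\delta}\ge\kappa(\hat A)^{1-\delta}.$$
■

*Remark 3* If dense rational input is allowed, the lower bound holds in every ordering. It suffices to take $A^{-1}$ in reversed order, because $\kappa(L^{-1}A^{-1}L^{-t})=\kappa(L^tAL)$ for every regular $L$.

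### 6.2 *Unfactored approximate inverses*

**COROLLARY 6.2** *In case* (b) *of Theorem 5.1 one may also require that, for every SPD matrix $G$ with at most $n^{2-\delta}$ non-zero entries, the ratio $\kappa$ of the extreme eigenvalues of $GA$ is at least $\kappa(A)^{(1-\delta)/2}$.*

*Proof* Scale $G$ so that $A^{-1}/\kappa\preceq G\preceq A^{-1}\preceq I$. Then $G^2\preceq A^{-1}$, so $\operatorname{Tr}(G^2A)\le n$ and (12) holds with $T=G$. By (13), a unit vector $v\in\mathcal U$ satisfies $\|Gv\|\ge v^tGv\ge n^{-4}/\kappa$. Hence
$$\kappa^2\ge\frac{\Omega^2}{n^9\Lambda^2}\ge n\,\Omega^{2-2\delta}\ge\kappa(A)^{1-\delta}.$$
■

## 7. Observations

For the matrices in case (a), the least squares method of [1] computes an almost perfect preconditioner as soon as the pattern is supplied. The whole difficulty lies in finding the pattern. Unless P = NP, a useful guarantee for a polynomial-time selection rule must use more about $A$ than positive definiteness, bounded row length and a polynomial condition number.

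The constants in the reduction are very large, and the exponent $C_\delta$ depends on $\delta$. Nothing is asserted about special classes such as M-matrices. The lower bounds concern eigenvalues and are not lower bounds on iteration counts. They do not cover products of sparse factors whose product is dense, or incomplete Cholesky factorization of a sparse matrix after reordering.

## References

[1] Straubhaar, J., 2007, Preconditioners for the conjugate gradient algorithm using Gram–Schmidt and least squares methods. *International Journal of Computer Mathematics*, **84**, 89–108.

[2] Saad, Y., 1996, *Iterative Methods for Sparse Linear Systems* (Boston, MA: PWS).

[3] Meijerink, J.A. and van der Vorst, H.A., 1977, An iterative solution method for linear systems of which the coefficient matrix is a symmetric M-matrix. *Mathematics of Computation*, **31**, 148–162.

[4] Kolotilina, L.Yu. and Yeremin, A.Yu., 1993, Factorized sparse approximate inverse preconditionings I. Theory. *SIAM Journal on Matrix Analysis and Applications*, **14**, 45–58.

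[5] Benzi, M., Meyer, C.D. and Tůma, M., 1996, A sparse approximate inverse preconditioner for the conjugate gradient method. *SIAM Journal on Scientific Computing*, **17**, 1135–1149.

[6] Grote, M. and Huckle, T., 1997, Parallel preconditioning with sparse approximate inverses. *SIAM Journal on Scientific Computing*, **18**, 838–853.

[7] Natarajan, B.K., 1995, Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, **24**, 227–234.

[8] Arora, S., Babai, L., Stern, J. and Sweedyk, Z., 1997, The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, **54**, 317–331.

[9] Amaldi, E. and Kann, V., 1998, On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, **209**, 237–260.

[10] Foster, D., Karloff, H. and Thaler, J., 2015, Variable selection is hard. *Proceedings of COLT*; arXiv:1412.4832.

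[11] Bhattiprolu, V., Guruswami, V., Lee, E. and Ren, X., Inapproximability of finding sparse vectors in codes, subspaces, and lattices. arXiv:2410.02636.

[12] Lin, H., Mirrokni, V. and Woodruff, D.P., 2026, The condition-number barrier in sparse least squares. arXiv:2608.02588.

[13] Gao, S., 2026, Mathematics and efficiency of Song's CVP hardness reduction. arXiv:2610.39211.

[14] Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more, 2026. arXiv:2612.12869.

[15] Kalev, I. and Ta-Shma, A., 2022, Unbalanced expanders from multiplicity codes. *Proceedings of APPROX/RANDOM*.

[16] Berinde, R., Gilbert, A.C., Indyk, P., Karloff, H. and Strauss, M.J., 2008, Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Proceedings of the 46th Allerton Conference*.

[17] Arora, S. and Safra, S., 1998, Probabilistic checking of proofs: a new characterization of NP. *Journal of the ACM*, **45**, 70–122.

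[18] Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M., 1998, Proof verification and the hardness of approximation problems. *Journal of the ACM*, **45**, 501–555.
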